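# The Cost of the Parameterized MFCQ: Tight Oracle Complexity of Feasible Stochastic Optimization on Thin Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idrees, Arora, and Rajawat analyze stochastic successive convex approximation (SCA) under a Mangasarian–Fromovitz constraint qualification (MFCQ) with two parameters: a margin $\rho$, and the width $\chi$ of the band in which constraints count as nearly active. We ask whether $\chi$ is a device of the proof or a real cost. We answer by determining the minimax complexity of finding an $\epsilon$-KKT point, up to absolute constants, in all the parameters at once. Methods that evaluate only at feasible points pay an additive term of order $(\chi\epsilon)^{-1/2}$, already in the plane with two constraints. If evaluations may violate the constraints by $\nu$, then $\chi$ is replaced by $\chi+\nu$ in this term. Once $\nu$ is of order $\epsilon$, the dependence on $\chi$ falls to $\log\log(1/\chi)$, which is also necessary. The stochastic terms depend on neither $\chi$ nor $\rho$. The upper bounds are attained by an undamped recursive momentum SCA algorithm, and the lower bounds hold for all randomized algorithms.

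## I. Introduction

### A. Background

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x):=U(x)+u(x)\qquad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,J,\tag{P}$$

where $U(x)=\mathbb E[f(x,\xi)]$, the functions $U$ and $g_j$ are smooth and possibly non-convex, and $u:\mathbb R^n\to\mathbb R$ is convex. All rates below follow the convention of [1], in which an $\epsilon$-KKT point has stationarity residual $\sqrt\epsilon$.

Many algorithms for (P) never leave the feasible set. Examples are SCA with inner approximations [2], the moving balls method [3], level-constrained methods [4], model-based methods [5], and the barrier framework of [6]. Other algorithms pass through infeasible points, and several of these attain the rate $\epsilon^{-3/2}$, up to logarithms, under mean-squared smoothness [7]–[9]. The constants in such bounds involve a multiplier bound or a regularity modulus. This dependence is avoided in [10], but only by using exact projections onto the non-convex set.

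Idrees, Arora, and Rajawat [1] made the constant explicit through the $(\chi,\rho)$-MFCQ. It requires that, at each feasible point, all constraints with value at least $-\chi$ decrease at rate $\rho$ along one unit direction. The same condition is used in safe learning [11, Assumption 4]. The bound in [1] for their CoSTA algorithm is $\tilde O(B_U^3\rho^{-6}\epsilon^{-3/2})$, where $B_U$ bounds the range of the surrogate objective. It requires $\chi\gtrsim\rho$, so for small $\chi$ the factor $\rho^{-6}$ becomes $\chi^{-6}$.

The parameter $\chi$ concerns constraints that are inactive, and these play no part in the exact KKT conditions. It is therefore natural to ask: *does any algorithm really have to pay for $\chi$, and how much?*

Existing lower bounds do not decide this. Those of [12], [13] are for unconstrained problems. The closest work is by Shi and Wang [14], who treat deterministic methods for equality constraints. They obtain a term that corresponds to our $GM/\rho$ term below, and a doubly logarithmic term for reaching approximate feasibility. They do not consider the width of the feasible set or restrictions on where a method may evaluate.

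### B. Contributions

Let $\Delta$ be the initial gap, $\sigma^2$ the gradient variance, $L$ and $M$ the smoothness constants of the objective and the constraints, and $G$ a bound on the objective gradient near the boundary. Define

$$N_0:=\frac{\Delta L\sigma}{\epsilon^{3/2}}+\frac{\sigma^2}{\epsilon}+\frac{\Delta}{\epsilon}\Big(L+\frac{GM}{\rho}\Big),\qquad \Gamma:=\log_2\log_2\Big(4+\frac{\rho^2}{M\chi}\Big).$$

- *Minimax complexity.* Suppose that evaluations may violate the constraints by at most $\nu\in[0,\infty]$, while the output must be feasible. The optimal number of oracle calls is (Theorem 6)

$$\Theta\Big(N_0+\Delta\sqrt{\frac{M}{(\chi+\nu)\,\epsilon}}+\Gamma\Big).\tag{1}$$

- *An optimal feasible algorithm.* A single-loop SCA method attains (1) for $\nu=0$ without knowing $\chi$, $\rho$, or $G$ (Theorem 1). Its stochastic terms are those of unconstrained optimization.
- *Calls versus violation.* A method that beats the feasible rate using $N$ calls must accumulate total violation of order $M\Delta^2/(N\epsilon)$, and this is attained (Theorem 3 and Corollary 1).
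- *Limits of surrogate design.* No choice of convex inner approximations avoids the $\chi^{-1/2}$ term, even when the constraints are known in closed form (Theorem 5).

**Table I.** Oracle complexity for (P).

| Reference | Evaluations | Regularity | Complexity |
|---|---|---|---|
| LCSPG [4] | feasible | MFCQ | $O(\epsilon^{-2})$, unknown multiplier bound |
| MLALM [7] | unrestricted | extended MFCQ | $O(\epsilon^{-3/2})$, unknown multiplier bound |
| CoSTA [1] | feasible | $(\chi,\rho)$-MFCQ | $\tilde O(B_U^3\min\{\rho,\chi\}^{-6}\epsilon^{-3/2})$ |
| This work | feasible | $(\chi,\rho)$-MFCQ | $\Theta(\epsilon^{-3/2}+(\rho\epsilon)^{-1}+(\chi\epsilon)^{-1/2})$ |
| This work | unrestricted | $(\chi,\rho)$-MFCQ | $\Theta(\epsilon^{-3/2}+(\rho\epsilon)^{-1}+\Gamma)$ |

The first row does not assume mean-squared smoothness.

### C. Notation and Organization

We write $v(x):=\max_j g_j(x)$, so that the feasible set is $\mathcal X=\{v\le0\}$ and the violation is $v_+=\max\{v,0\}$. A function is $M$-smooth if its gradient is $M$-Lipschitz. In all theorems, $O$, $\Omega$, and $\Theta$ hide absolute constants. "Small $\epsilon$" means $\epsilon\le\epsilon_0(\Delta,L,M,G,\rho)$. This threshold does not depend on $\chi$, $\nu$, $\sigma$, $n$, or $J$.

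Section II gives examples with small $\chi$, and Section III states the algorithm and the assumptions. Sections IV and V establish the upper and lower bounds. Section VI concludes, and the longer proofs of lemmas are in the appendices.

## II. Motivating Examples

Consider a vehicle passing between two obstacles, as in the planning experiments of [1]. In the middle of the gap, the two constraint gradients point in opposite directions. Hence $\chi$ must be smaller than the slack there, whatever the value of $\rho$.

Much smaller values arise when equations $c_1(x)=\dots=c_p(x)=0$, such as vehicle dynamics, are imposed up to a tolerance:

$$c_i(x)-2\chi\le0,\qquad -c_i(x)-2\chi\le0.\tag{2}$$

At most one constraint in each pair has value at least $-\chi$. Suppose that the Jacobian of $c$ has full row rank and least singular value at least $\varsigma$ on the feasible set. Solving $\langle\nabla c_i(x),d\rangle=-\operatorname{sign}c_i(x)$ and normalizing $d$ gives the $(\chi,\varsigma/\sqrt p)$-MFCQ.

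Here $\rho$ is a property of the model, while $\chi$ is chosen by the user. For $\chi=\epsilon^q$ and $\sigma>0$, formula (1) gives the feasible complexity $\epsilon^{-\max\{3/2,\,(1+q)/2\}}$. Thus every iterate can meet a tolerance of order $\epsilon^2$ at no cost in the rate, and the exponent $2$ cannot be increased.

## III. Proposed Algorithm

### A. Algorithm

Let

$$q_j(y,x):=g_j(x)+\langle\nabla g_j(x),y-x\rangle+\tfrac M2\|y-x\|^2.$$

The constraint surrogates $\tilde g_j(\cdot,x)$ may be any convex functions such that

$$g_j(y)\le\tilde g_j(y,x)\le q_j(y,x)\qquad\text{for all }y\in\mathbb R^n.\tag{3}$$

Every convex $M$-smooth majorant that is tangent at $x$ qualifies. The objective surrogate is

$$\tilde f_t(y):=\hat f_t(y)+\langle z_t-\nabla\hat f_t(x_t),y-x_t\rangle+\tfrac\mu2\|y-x_t\|^2,$$

where $\hat f_t$ is any convex $L$-smooth function determined by the past. The choices $\hat f_t=0$ and $\tilde g_j=q_j$ use only first-order information.

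The output is computed from the moving balls problem [3]

$$\min_y\ \langle z,y-x\rangle+\mu\|y-x\|^2+u(y)-u(x)\quad\text{s.t.}\quad q_j(y,x)\le0\ \ \forall j.\tag{4}$$

**Algorithm 1: Undamped recursive momentum SCA**

1. Given $T$ and $x_1\in\mathcal X$, set
$$\mu=\max\Big\{6L,\ \frac{\sigma^2}{\Delta},\ 4\Big(\frac{L^2\sigma^2T}{\Delta}\Big)^{1/3}\Big\},\qquad\beta=\max\Big\{\frac{32L^2}{\mu^2},\ \frac1T\Big\}.$$
2. Let $z_1$ be the mean of $T$ independent stochastic gradients at $x_1$.
3. For $t=1,\dots,T$, compute
$$x_{t+1}=\arg\min\{\tilde f_t(y)+u(y):\ \tilde g_j(y,x_t)\le0\ \forall j\},$$
$$z_{t+1}=\nabla f(x_{t+1},\xi_{t+1})+(1-\beta)\big(z_t-\nabla f(x_t,\xi_{t+1})\big).$$
4. Draw $\tau$ uniformly from $\{1,\dots,T\}$. Return a primal-dual solution $(\bar x,\lambda)$ of (4) with $(x,z)=(x_\tau,z_\tau)$.

The gradient estimator is STORM [15], with an initial batch as in [16]. CoSTA moves only a vanishing fraction of the way to the subproblem solution. Algorithm 1 moves all the way and controls the noise through $\mu$ instead. Theorem 5 shows that this difference matters on thin sets.

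### B. Assumptions

**A1.** $x_1\in\mathcal X$ and $F(x_1)-\inf_{\mathcal X}F\le\Delta$.

**A2.** For all $x,y$, we have $\mathbb E\nabla f(x,\xi)=\nabla U(x)$, $\ \mathbb E\|\nabla f(x,\xi)-\nabla U(x)\|^2\le\sigma^2$, and $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$.

**A3.** Each $g_j$ is $M$-smooth.

**A4** ($(\chi,\rho)$-MFCQ). If $-\chi\le v(x)\le0$, there is a unit vector $d$ with $\langle\nabla g_j(x),d\rangle\le-\rho$ for every $j$ such that $g_j(x)\ge-\chi$.

**A5.** If $-\chi\le v(x)\le0$, then $\|\nabla U(x)+w\|\le G$ for all $w\in\partial u(x)$.

All parameters are positive, except that $\sigma$ may vanish. We assume no relation between $\chi$ and $\rho$, no bound $B_U$, and no Lipschitz bound on the $g_j$.

### C. Approximate Optimality

For $\lambda\in\mathbb R^J_+$, define

$$R(x,\lambda):=\operatorname{dist}\Big(0,\ \nabla U(x)+\sum_j\lambda_j\nabla g_j(x)+\partial u(x)\Big),\qquad\kappa(x,\lambda):=-\sum_j\lambda_jg_j(x).$$

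As in [1], a random pair $(x,\lambda)$ is $\epsilon$-KKT if $x\in\mathcal X$ almost surely, $\mathbb ER\le\sqrt\epsilon$, and $\mathbb E\kappa\le\epsilon$. Since this definition ties the two tolerances together, we take $L\ge1$.

An *oracle call* names two points, called queries. It returns $\nabla f(\cdot,\xi)$ at both, for one fresh sample $\xi$, together with the values and gradients of all constraints there.

A possibly randomized algorithm is *valid* if it returns an $\epsilon$-KKT pair on every instance with $u=0$ that satisfies A1–A5, for every $n$ and $J$. It may know all the parameters. Let $N_\nu(\epsilon)$ be the least $N$ for which some valid algorithm makes at most $N$ calls, all at points with $v\le\nu$.

## IV. Complexity Analysis

Lemma 1 converts the optimal value of (4) into KKT residuals, and Lemma 2 bounds that value on average. Together they give Theorem 1. Lemmas 3 and 4 then show that a small relaxation supplies its own value of $\chi$ and can be removed cheaply, which gives Theorem 2.

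**Lemma 1.** *Assume A2–A5. Let $x\in\mathcal X$, $z\in\mathbb R^n$, and $\mu\ge L$. Then (4) has a primal-dual solution $(\bar x,\lambda)$ with $\bar x\in\mathcal X$. Let $-D\le 0$ be its optimal value and put $r:=\min\{\sqrt{\chi/M},\rho/M\}$. For any such solution, $R=R(\bar x,\lambda)$ and $\kappa=\kappa(\bar x,\lambda)$ satisfy*

$$\kappa\le2D,\qquad R\le2\|z-\nabla U(x)\|+6\sqrt{(2\mu+GM/\rho)D}+\frac{8D}{r},\tag{5}$$

$$\|\lambda\|_1\le\frac{G+R}{\rho}+\frac{2D}{\chi}.\tag{6}$$

Unlike [1] and [4], we do not pass through a uniform bound on the multipliers. A step longer than $\sqrt{\chi/M}$ may have large multipliers, but its residual is controlled by its decrease. A shorter step has multipliers only on nearly active constraints, where A4 applies. The proof is in Appendix A.

**Lemma 2.** *Assume A1–A5. In Algorithm 1, let $e_t=z_t-\nabla U(x_t)$ and let $-D_t$ be the value of (4) at $(x_t,z_t)$. All iterates are feasible, and*

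$$\mathbb ED_\tau\le\frac{9\Delta}{T},\qquad\mathbb E\|e_\tau\|^2\le\frac{9\mu\Delta}{T}.$$

Neither $\chi$ nor $\rho$ appears in these bounds. The proof is in Appendix B.

**Theorem 1.** *Under A1–A5, Algorithm 1 makes at most $2T$ calls, all at feasible points. Its output is feasible and satisfies*

$$\mathbb E\kappa\le\frac{18\Delta}{T},\qquad\mathbb ER\le32\sqrt{\frac{(\mu+GM/\rho)\Delta}{T}}+\frac{72\Delta}{rT}.$$

*For $\epsilon\le\min\{G^2,\Delta\}$, the output is $\epsilon$-KKT for a suitable $T=O\big(N_0+\Delta\sqrt{M/(\chi\epsilon)}\big)$.*

*Proof.* Take expectations in (5), and apply Jensen's inequality and Lemma 2. The two bounds follow, since $6+18\sqrt2\le32$. By the choice of $\mu$,

$$\frac{\mu\Delta}{T}\le\frac{6L\Delta+\sigma^2}{T}+4\Big(\frac{L\sigma\Delta}{T}\Big)^{2/3}.$$

Hence it suffices that $T$ be a large constant times $N_0+\Delta/(r\sqrt\epsilon)$. Finally, $1/r\le\sqrt{M/\chi}+M/\rho$, and $\Delta M/(\rho\sqrt\epsilon)\le N_0$ because $\sqrt\epsilon\le G$. ∎

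**Remark 1.** The point $x_{t+1}$ and the solution of (4) at $x_t$ are both joined to $x_t$ by feasible segments. Therefore A1, A4, and A5 are needed only on the connected component of $\mathcal X$ that contains $x_1$.

From now on, $u=0$. Let $\mathcal N:=\{y:\operatorname{dist}(y,\mathcal X)\le\rho/M\}$.

**Lemma 3.** *Assume A3 and A4, where $\chi=0$ is allowed. Then*

$$\operatorname{dist}(y,\mathcal X)\le2v(y)_+/\rho\qquad\text{for all }y\in\mathcal N.\tag{7}$$

*Let $0<\theta\le\rho^2/(32M)$, and let $\mathcal Y$ be the connected component of $\{v\le\theta\}$ that contains $x_1$. Then $\mathcal Y\subset\mathcal N$, and the constraints $g_j-\theta\le0$ satisfy the $(\theta/2,\rho/8)$-MFCQ on $\mathcal Y$.*

Inequality (7) is an explicit form of Robinson's error bound [17]. Relaxation was used to obtain the classical MFCQ in [18]. Here it produces a band whose width does not depend on $\chi$.

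To return to $\mathcal X$, we use a Newton iteration in the spirit of [19]. While $v_k:=v(y_k)>0$, set

$$y_{k+1}\in\arg\min_{\|y-y_k\|\le4v_k/\rho}\ \max_j\big[g_j(y_k)+\langle\nabla g_j(y_k),y-y_k\rangle\big].\tag{8}$$

**Lemma 4.** *In the setting of Lemma 3, let $\chi>0$ and $y_0\in\mathcal Y$. Iteration (8) stops after at most $\Gamma+2$ steps, at a point of $\mathcal X$ within distance $8\theta/\rho$ of $y_0$. All its iterates satisfy $v\le\theta$.*

Lemmas 3 and 4 are proved in Appendix C.

**Theorem 2.** *Assume A1–A5 with $u=0$. Let $\epsilon$ be small and $0<\theta\le\theta_\epsilon:=\rho\epsilon/(100G)$. Run Algorithm 1 on the constraints $g_j-\theta\le0$, with $2\Delta$ in place of $\Delta$. Apply (8) to its output and keep the multiplier. For a suitable $T$, this yields an $\epsilon$-KKT pair of (P) after*

$$O\big(N_0+\Delta\sqrt{M/(\theta\epsilon)}+\Gamma\big)$$

*calls, all at points with $v\le\theta$.*

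*Proof.* For small $\epsilon$, Lemma 3 applies. Let $y\in\mathcal Y\setminus\mathcal X$, and let $p$ be a nearest point of $\mathcal X$. Then $v(p)=0$ and $\|y-p\|\le2\theta/\rho$. On the segment $[p,y]$ we have $\|\nabla U\|\le G+2L\theta/\rho\le2G$. Hence $U(y)\ge U(p)-4G\theta/\rho\ge U(p)-\Delta$.

On $\mathcal Y$, the relaxed problem therefore satisfies A1–A5 with $(\Delta,G,\chi,\rho)$ replaced by $(2\Delta,2G,\theta/2,\rho/8)$. By Remark 1, Theorem 1 and Lemma 2 apply. With $T=O(N_0+\Delta\sqrt{M/(\theta\epsilon)})$, the output $(y,\lambda)$ has $y\in\mathcal Y$ and

$$\mathbb ER(y,\lambda)\le\sqrt\epsilon/2,\qquad\mathbb ED_\tau\le\epsilon/4.$$

Lemma 1 for the relaxed problem gives

$$\kappa(y,\lambda)\le\sum_j\lambda_j(\theta-g_j(y))\le2D_\tau,\qquad\mathbb E\|\lambda\|_1\le\frac{24G}{\rho}+\frac\epsilon\theta.$$

Let $x\in\mathcal X$ be the point produced by (8), and put $h=8\theta/\rho$. Then $\|x-y\|\le h$, $\ Gh\le0.08\epsilon$, and $h\,\mathbb E\|\lambda\|_1\le10\epsilon/\rho$. For small $\epsilon$, it follows that

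$$\mathbb E\big[(L+M\|\lambda\|_1)h\big]\le(L/G+10M/\rho)\,\epsilon\le\sqrt\epsilon/2.$$

Since $R(x,\lambda)\le R(y,\lambda)+(L+M\|\lambda\|_1)h$, we obtain $\mathbb ER(x,\lambda)\le\sqrt\epsilon$.

If $y\in\mathcal X$, then $x=y$. Otherwise $\|\sum_j\lambda_j\nabla g_j(y)\|\le2G+R(y,\lambda)$. In both cases,

$$\kappa(x,\lambda)\le2D_\tau+(2G+R(y,\lambda))h+\tfrac12M\|\lambda\|_1h^2.$$

As $\sqrt\epsilon\le G$, the expectation of the right side is at most $\epsilon/2+4Gh\le\epsilon$. Lemma 4 bounds the number of additional calls. ∎

## V. Lower Bounds

### A. Corridors

The instances that exhibit the cost of $\chi$ are planar. Write $x=(s,y)$, take $x_1=0$ and exact gradients, and put

$$a=6\sqrt\epsilon,\qquad S=\frac{\Delta}{12\sqrt\epsilon}.$$

The objective is $U(s,y)=\psi(s)$. Here $\psi'=-a$ on $(-\infty,S]$, $\psi'$ rises linearly to $0$ on $[S,2S]$, and $\psi'=0$ afterwards. A *corridor* is an instance with this objective and the two constraints $\pm c-2\chi\le0$, where

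$$c\text{ is }M\text{-smooth},\qquad c(0)=0,\qquad\partial_yc\ge\max\{\rho,|\partial_sc|\}.\tag{9}$$

**Lemma 5.** *For small $\epsilon$, every corridor satisfies A1–A5, and $R(x,\lambda)>4\sqrt\epsilon$ for all $\lambda$ whenever $s\le S$. Hence the output of a valid algorithm lies in $\mathcal X\cap\{s>S\}$ with probability at least $3/4$.*

*Proof.* The initial gap is at most $3aS/2\le\Delta$. For small $\epsilon$, we have $a\le G$ and $a/S\le L$. At most one constraint is nearly active at any point, so A4 holds with $d=(0,\pm1)$.

The vector $\sum_j\lambda_j\nabla g_j$ is a multiple of $\nabla c$. By (9), the component of $(-a,0)$ orthogonal to $\nabla c$ has norm at least $a/\sqrt2>4\sqrt\epsilon$. Markov's inequality gives the last claim. ∎

### B. Calls Versus Violation

Let $V$ denote the expected sum of $v_+$ over all queries of an algorithm.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for small $\epsilon$ and every integer $N\ge\Delta/\epsilon$. For every valid algorithm that makes at most $N$ calls, there is a corridor on which*

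$$V+6N\chi\ \ge\ c_0\,\frac{M\Delta^2}{N\epsilon}.$$

The corridor must bend randomly at every scale, since otherwise one long jump would cross it cheaply. Superposing independent perturbations at geometric scales is an idea from the theory of unpredictable paths [20].

*Proof.* Pad the run with calls at $x_1$ and count the output as a last query. There are then $Q=2N+1$ queries $x^{(t)}=(s_t,y_t)$, and $V$ is unchanged.

*Construction.* Put $m=8Q$, $\ell=S/m$, and $\alpha=M\ell^2/20$. Let $b(t)=\sin^2(\pi t/2)$ on $[0,2]$ and $b=0$ elsewhere. With independent uniform signs $\omega_{k,i}$, define

$$\phi(s)=\alpha\sum_{k=0}^{\lfloor\log_2m\rfloor}2^k\sum_{i\ge0}\omega_{k,i}\,b\Big(\frac{s}{2^k\ell}-i\Big),\qquad c(s,y)=\rho y-\phi(s).$$

At each scale at most two bumps overlap. Since $|b'|\le\pi/2$ and $|b''|\le\pi^2/2$, we have almost everywhere

$$|\phi''|\le\frac{\pi^2\alpha}{\ell^2}\sum_k2^{-k}\le M,\qquad|\phi'|\le\frac{\pi\alpha}{\ell}\log_2(2m)\le\frac{MS\log_2(2m)}{m}.$$

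Because $m\ge\Delta/\epsilon$, the last quantity is at most $\rho$ for small $\epsilon$, uniformly in $N$. Also $\phi(0)=0$. Thus (9) holds for every choice of signs.

*Information.* Let $p_0=0$ and $p_t=\max\{p_{t-1},s_t\}$. After query $t$, reveal all signs with $i2^k\ell<p_t$. These determine $\phi$ and $\phi'$ on $(-\infty,p_t]$, and hence all answers so far.

Let $\mathcal F_t$ be generated by the revealed signs and the random seed of the algorithm. Then $x^{(t)}$ is $\mathcal F_{t-1}$-measurable. Each batch of revealed signs is selected using only the seed and earlier batches. So, given $\mathcal F_{t-1}$, the unrevealed signs are still independent and uniform.

*Cost of an advance.* Let $A_t=\min\{p_t-p_{t-1},S\}$, and suppose that $A_t\ge2\ell$. Choose $k\ge0$ with $2^{k+1}\ell\le A_t<2^{k+2}\ell$. Then $2^k\le m$, so this scale occurs in $\phi$. Choose the integer $i$ with $s_t/(2^k\ell)-i\in[1/2,3/2)$. Since

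$$i2^k\ell>s_t-\tfrac32\,2^k\ell>p_{t-1}\ge 0,$$

the sign $\omega_{k,i}$ is unrevealed. Its coefficient in $c(x^{(t)})$ has magnitude at least $\alpha2^k/2\ge\alpha A_t/(8\ell)$.

For a uniform sign $\omega$ and real numbers $B,B'$, we have $\mathbb E|B+B'\omega|\ge|B'|$. Condition on all other signs and apply this inequality. Whether or not $A_t\ge2\ell$, we get

$$A_t\le2\ell+\frac{8\ell}{\alpha}\,\mathbb E\big[|c(x^{(t)})|\ \big|\ \mathcal F_{t-1}\big].\tag{10}$$

*Conclusion.* If $s_Q>S$, then $\sum_tA_t\ge S$. By Lemma 5, this happens with probability at least $3/4$. Let $\bar V$ be the average of $V$ over the signs. Summing (10) and using $|c|\le v_++2\chi$ gives

$$\frac{3S}{4}\le\frac S4+\frac{160}{M\ell}\,(\bar V+2\chi Q).$$

Hence $\bar V+2\chi Q\ge MS^2/(2560\,Q)$. Since $Q\le3N$ and $S^2=\Delta^2/(144\epsilon)$, some choice of signs gives the claim. ∎

### C. Unrestricted Queries

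Even with unlimited violation, the dependence on $\chi$ does not vanish. The next result is a counterpart of the feasibility bound in [14], for randomized algorithms that are given a feasible starting point.

**Theorem 4.** *For small $\epsilon$, a valid algorithm that makes at most $N$ calls satisfies $4N+5\ge\Gamma$.*

*Proof.* As before, let there be $Q=2N+1$ queries, the last being the output. Measure lengths in units of $\rho/M$ and constraint values in units of $\rho^2/M$. Then (9) is to be checked with $M=\rho=1$, and $\chi$ becomes $\hat\chi=M\chi/\rho^2$. For small $\epsilon$, we have $S\ge1$ in these units.

Let $\zeta(s)$ equal $0$ for $s\le0$, $\sin^2(\pi s/2)$ on $[0,1]$, and $1$ for $s\ge1$. Let $\ell_k=100^{-4^k}$, so that $\ell_{k+1}=\ell_k^4$. Put $\gamma_0=0$, and let the increments $\gamma_{k+1}-\gamma_k$ be independent and uniform on $[-\ell_k^3,\ell_k^3]$. Define

$$\varphi_k(y)=\sum_{i=0}^{k-1}(\gamma_{i+1}-\gamma_i)\,\zeta\Big(2-\frac{|y-\gamma_i|}{\ell_i}\Big),\qquad c(s,y)=2\big(y-\zeta(s)\varphi_Q(y)\big).$$

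From $|\zeta'|\le2$ and $|\zeta''|\le5$, we get $|\varphi_Q|,|\varphi_Q'|\le10^{-3}$ and $|\varphi_Q''|\le0.06$. So (9) holds.

Let $I_k=[\gamma_k-2\ell_k,\gamma_k+2\ell_k]$. The term with index $k$ is supported in $I_k$. It equals $\gamma_{k+1}-\gamma_k$ on $[\gamma_k-\ell_k,\gamma_k+\ell_k]$, which contains $I_{k+1}$. Therefore $\varphi_Q=\varphi_k$ outside $I_k$, and $\varphi_Q(\gamma_Q)=\gamma_Q$. In particular, every feasible point with $s\ge1$ has $|y-\gamma_Q|\le2\hat\chi$.

Consider a modified run in which query $k$ is answered with $\varphi_k$ in place of $\varphi_Q$. In this run, the ordinate $y_k$ of query $k$ depends only on the seed and on $\gamma_1,\dots,\gamma_{k-1}$. Hence

$$\Pr(y_k\in I_k)\le\frac{4\ell_k}{2\ell_{k-1}^3}=2\ell_{k-1}.$$

With probability at least $0.97$, none of these events occurs. The modified run then coincides with the true run, and its output has $y_Q\notin I_Q$.

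If $\hat\chi\le\ell_Q$, this contradicts Lemma 5. Therefore $\rho^2/(M\chi)<100^{4^Q}$, which gives $\Gamma\le\log_2(7\cdot4^Q)\le2Q+3=4N+5$. ∎

### D. Tailored Surrogates

Theorem 3 relies on the constraints being unknown, whereas SCA surrogates are often designed from explicit formulas. The next result shows that such knowledge does not help SCA. It uses only that a convex inner approximation contains the segment between any two of its points.

**Theorem 5.** *Let $\epsilon$ be small and $\chi\le\rho^2/(400M)$. Consider the corridor with $c(s,y)=\rho y-(\rho^2/M)\sin(Ms/\rho)$. Let $x_{t+1}=(1-\eta_t)x_t+\eta_t\hat x_t$, where $\eta_t\in[0,1]$ and $[x_t,\hat x_t]\subset\mathcal X$. If $R(x,\lambda)\le4\sqrt\epsilon$ for some $x\in[x_T,\hat x_T]$ and some $\lambda$, then*

$$1+\sum_{t<T}\eta_t\ \ge\ \frac{\Delta}{720}\sqrt{\frac{M}{\chi\epsilon}}.$$

*Proof.* Let $W=\{s:|\sin(Ms/\rho)|\ge\sqrt3/2\}$ and $h=5\sqrt{\chi/M}$, so that $2h\le\rho/(2M)$. On any interval of length $2h$ that meets $W$, the derivative $\partial_s^2c$ has constant sign and magnitude at least $M/2$.

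Suppose that the $s$-range of a feasible segment contained such an interval. The second difference of $c$ along the segment, taken at the ends and midpoint of the interval, would have magnitude at least $Mh^2/2>8\chi$. This is impossible, since $|c|\le2\chi$. So if the $s$-range of a feasible segment meets $W$, its length is less than $2h$.

Step $t$ therefore sweeps a part of $W$ of measure at most $2h\eta_t$, and the last segment sweeps at most $2h$. By Lemma 5, the path sweeps all of $[0,S]$. For small $\epsilon$, the set $W\cap[0,S]$ has measure at least $S/6$. Thus $1+\sum_{t<T}\eta_t\ge S/(12h)$, which is the claim. ∎

For the schedule $\eta_t=\bar k(w+t)^{-1/3}$ of [1] with fixed $\bar k$, we have $\sum_{t<T}\eta_t\le\frac32\bar kT^{2/3}$. CoSTA then needs at least order $(\chi\epsilon)^{-3/4}$ iterations on this instance, whatever its surrogates. Algorithm 1 has the optimal dependence $\chi^{-1/2}$.

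### E. Minimax Complexity

The remaining terms follow from known lower bounds, as shown in Appendix D.

**Lemma 6.** *For small $\epsilon$, every valid algorithm needs $\Omega(N_0)$ calls.*

We can now state the main result.

**Theorem 6.** *For small $\epsilon$, and for all $\chi>0$, $\sigma\ge0$, and $\nu\in[0,\infty]$,*

$$N_\nu(\epsilon)=\Theta\Big(N_0+\Delta\sqrt{\frac{M}{(\chi+\nu)\epsilon}}+\Gamma\Big).$$

*The lower bound holds even if only the expected average violation per query is at most $\nu$.*

*Proof.* For the upper bound, use Theorem 1 if $\nu\le\chi$. Otherwise use Theorem 2 with $\theta=\min\{\nu,\theta_\epsilon\}$, and note that

$$\Delta\sqrt{\frac{M}{\theta_\epsilon\epsilon}}=\frac{10\Delta}{\epsilon}\sqrt{\frac{GM}{\rho}}\le5N_0.$$

For the lower bound, let a valid algorithm make at most $N$ calls. Lemma 6 and Theorem 4 give $N=\Omega(N_0+\Gamma)$. In particular, $N':=\max\{N,\lceil\Delta/\epsilon\rceil\}=O(N)$. Apply Theorem 3 with $N'$ and $V\le2N'\nu$ to obtain $6N'^2(\chi+\nu)\ge c_0M\Delta^2/\epsilon$. ∎

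**Corollary 1.** *There is an absolute constant $C$ such that, for small $\epsilon$ and*

$$C(N_0+\Gamma)\le N\le C^{-1}\Delta\sqrt{M/(\chi\epsilon)},$$

*the least worst-case total violation $V$ among valid algorithms with at most $N$ calls is $\Theta\big(M\Delta^2/(N\epsilon)\big)$.*

*Proof.* In this range, $6N\chi$ is at most half the right side in Theorem 3, which gives the lower bound. For the upper bound, apply Theorem 6 with $\nu$ equal to a large constant times $M\Delta^2/(N^2\epsilon)$, and use $V\le2N\nu$. ∎

**Remark 2.** It is observed in [1] that existing analyses with $\chi=0$ leave a constant unspecified. Every corridor satisfies the $(0,\rho)$-MFCQ. By Theorem 4, for small $\epsilon$ no bound in terms of the remaining parameters exists when the output must be exactly feasible. In contrast, the first phase of Theorem 2 is valid for $\chi=0$. It gives the explicit bound $O(N_0)$ if an output violation of $\theta_\epsilon$ is accepted.

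## VI. Conclusion

We have determined the oracle complexity of (P) under the parameterized MFCQ. The margin $\rho$ enters through the effective smoothness $L+GM/\rho$ and leaves the stochastic terms unchanged. The width $\chi$ is a real cost. It contributes $\chi^{-1/2}$ for feasible methods and only $\log\log(1/\chi)$ when small violations are allowed, with a tight trade-off in between.

Our bounds count oracle calls and assume that the convex subproblems are solved exactly. Algorithm 1 also uses $\Delta$, $L$, $M$, and $\sigma$. We do not know whether an adaptive rule can attain (1) without them.

## Appendix A: Proof of Lemma 1

Problem (4) is strongly convex and satisfies Slater's condition. Indeed, either $v(x)<0$, or a short step along the direction in A4 is strictly feasible. So a primal-dual solution exists, and $\bar x\in\mathcal X$ because $g_j\le q_j(\cdot,x)$.

Put $d=\bar x-x$, $\Lambda=\|\lambda\|_1$, $H=2\mu+M\Lambda$, and $e=z-\nabla U(x)$. The Lagrangian of (4) is $H$-strongly convex. Its minimum is $-D$, attained at $\bar x$, and its value at $x$ is $\sum_j\lambda_jg_j(x)\le0$. Therefore

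$$H\|d\|^2\le2D.\tag{11}$$

Stationarity gives $z+w+\sum_j\lambda_j\nabla g_j(x)+Hd=0$ for some $w\in\partial u(\bar x)$. By A2, $U$ is $L$-smooth. Moving the gradients from $x$ to $\bar x$ yields

$$R\le\|e\|+(L+M\Lambda+H)\|d\|\le\|e\|+2H\|d\|.\tag{12}$$

If $\lambda_j>0$, then $q_j(\bar x,x)=0$, and so

$$g_j(\bar x)\ge-M\|d\|^2.\tag{13}$$

Hence $\kappa\le M\Lambda\|d\|^2\le2D$.

*Case 1: $M\|d\|^2>\chi$.* By (11), $H\|d\|\le2D/r$ and $\Lambda\le2D/\chi$. With (12), this proves (5) and (6).

*Case 2: $M\|d\|^2\le\chi$.* By (13), every $j$ with $\lambda_j>0$ has $g_j(\bar x)\ge-\chi$. If $\Lambda>0$, then A4 and A5 apply at $\bar x$ and give

$$\rho\Lambda\le\Big\|\sum_j\lambda_j\nabla g_j(\bar x)\Big\|\le G+R.$$

The bound $\rho\Lambda\le G+R$ is trivial if $\Lambda=0$, so (6) holds. By (11),

$$2H\|d\|\le2\sqrt{2HD}\le2\sqrt{2(2\mu+GM/\rho)D}+2\sqrt{2MRD/\rho}.$$

The last term is at most $R/2+4MD/\rho$. Substituting into (12) and solving for $R$ gives (5). ∎

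## Appendix B: Proof of Lemma 2

By (3), a feasible $x_t$ is feasible for its own subproblem, and every point feasible for that subproblem lies in $\mathcal X$. So all iterates are feasible.

Let $\delta_t=x_{t+1}-x_t$. For every $y$,

$$\tfrac\mu2\|y-x_t\|^2\le\tilde f_t(y)-\tilde f_t(x_t)-\langle z_t,y-x_t\rangle\le\mu\|y-x_t\|^2.$$

By (3), the solution of (4) at $(x_t,z_t)$ is feasible for the subproblem that defines $x_{t+1}$. Comparing the two points gives

$$\langle z_t,\delta_t\rangle+\tfrac\mu2\|\delta_t\|^2+u(x_{t+1})-u(x_t)\le-D_t.$$

Use the smoothness of $U$, the bound $\|e_t\|\|\delta_t\|\le\frac2\mu\|e_t\|^2+\frac\mu8\|\delta_t\|^2$, and $\mu\ge6L$ to obtain

$$F(x_{t+1})-F(x_t)\le-D_t-\tfrac\mu4\|\delta_t\|^2+\tfrac2\mu\|e_t\|^2.\tag{14}$$

Write $\varepsilon(x)=\nabla f(x,\xi_{t+1})-\nabla U(x)$. Then

$$e_{t+1}=(1-\beta)e_t+\beta\varepsilon(x_{t+1})+(1-\beta)\big(\varepsilon(x_{t+1})-\varepsilon(x_t)\big).$$

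The last two terms have conditional mean zero, and $0<\beta\le1$. Thus A2 gives

$$\mathbb E\|e_{t+1}\|^2\le(1-\beta)\mathbb E\|e_t\|^2+2\beta^2\sigma^2+2L^2\,\mathbb E\|\delta_t\|^2.\tag{15}$$

All these expectations are finite, by induction using (15), A1, and the partial sums of (14).

Let $E=\mathbb E\|e_\tau\|^2$ and $P=\mathbb E\|\delta_\tau\|^2$. Sum (15) over $t\le T$, and use $\mathbb E\|e_1\|^2\le\sigma^2/T$ and the definitions of $\beta$ and $\mu$:

$$E\le\frac{\sigma^2}{\beta T^2}+2\beta\sigma^2+\frac{2L^2}{\beta}P\le\frac{3\sigma^2}{T}+\frac{64L^2\sigma^2}{\mu^2}+\frac{\mu^2}{16}P\le\frac{4\mu\Delta}{T}+\frac{\mu^2}{16}P.\tag{16}$$

Summing (14) gives $\mathbb ED_\tau+\frac\mu4P\le\frac\Delta T+\frac2\mu E$. With (16), this yields $\mathbb ED_\tau+\frac\mu8P\le9\Delta/T$. Substituting the resulting bound on $P$ into (16) gives $E\le9\mu\Delta/T$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

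*Proof of Lemma 3.* Let $y\in\mathcal N\setminus\mathcal X$, let $p$ be a nearest point of $\mathcal X$, and put $\delta=\|y-p\|$. Since MFCQ holds at $p$, we have $y-p=\sum_j\lambda_j\nabla g_j(p)$ for some $\lambda\ge0$ supported on the active constraints. Let $\Lambda=\|\lambda\|_1$. By A4, $0<\Lambda\le\delta/\rho\le1/M$. By smoothness,

$$\Lambda v(y)\ge\sum_j\lambda_jg_j(y)\ge\delta^2-\tfrac12M\Lambda\delta^2\ge\tfrac12\delta^2.$$

Hence $v(y)\ge\rho\delta/2$, which is (7).

By (7), the distance to $\mathcal X$ takes no value in $(2\theta/\rho,\rho/M]$ on the set $\{v\le\theta\}$. As $\mathcal Y$ is connected and contains $x_1$, this distance is at most $2\theta/\rho$ on $\mathcal Y$.

Now let $y\in\mathcal Y$ with $v(y)\ge\theta/2$, and let $p$ be a nearest point of $\mathcal X$. For every $j$ with $g_j(y)\ge\theta/2$,

$$\langle\nabla g_j(y),p-y\rangle\le g_j(p)-g_j(y)+\tfrac M2\|p-y\|^2\le-\frac\theta2+\frac{2M\theta^2}{\rho^2}\le-\frac\theta4.$$

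Dividing by $\|p-y\|\le2\theta/\rho$ gives the margin $\rho/8$. ∎

*Proof of Lemma 4.* We first show that for $p\in\mathcal X$ and $0<s\le\chi$, there is a point $p'$ with $v(p')\le-s$ and $\|p'-p\|\le2s/\rho$.

Let $p'$ minimize the coercive function $\max\{v(x),-s\}+\frac\rho2\|x-p\|$. Its value at $p$ is at most $0$, so $v(p')\le0$ and $\|p'-p\|\le2s/\rho$. If $v(p')>-s$, then $v$ has directional derivative at most $-\rho$ along the direction in A4 at $p'$. This contradicts minimality.

Now suppose that $y_k\in\mathcal N$ and $v_k>0$. Combine (7) with the above for $s=\min\{\chi,v_k\}$. It follows that the ball in (8) contains a point with $v\le-s$. On this ball, each linearization has error at most $8Mv_k^2/\rho^2$. With $a_k=16Mv_k/\rho^2$, we obtain

$$v_{k+1}\le a_kv_k-\min\{\chi,v_k\}.\tag{17}$$

We have $a_0\le1/2$. By induction, while the iteration continues, $a_k\le2^{-2^k}$, $\ v_k\le2^{-k}\theta$, and the total distance moved is at most $8\theta/\rho$. The iterates thus stay within $10\theta/\rho\le\rho/M$ of $\mathcal X$, as the induction requires.

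For $k=\lceil\Gamma\rceil$, if the iteration has not stopped, then $v_k\le\chi$. By (17), $v_{k+1}<0$. ∎

## Appendix D: Proof of Lemma 6

We use two published results. Both concern randomized algorithms, in unrestricted dimension, for unconstrained functions $\phi$ with initial gap at most $\Delta'$.

(i) [12, Theorem 2, $p=1$]. If $\phi$ is $L'$-smooth and exact values and gradients are given, then $\Omega(\Delta'L'/\delta^2)$ queries are needed to query a point with $\|\nabla\phi\|\le\delta$ with probability at least $1/2$.

(ii) [13, Theorem 3 and Sec. 5]. Under A2, with two points per sample and $\delta$ at most a small constant times $\sqrt{L\Delta'}$, achieving $\mathbb E\|\nabla\phi\|\le\delta$ needs $\Omega(\Delta'L\sigma/\delta^3+\sigma^2/\delta^2)$ calls.

First take the single constraint $g_1\equiv-2\chi$. Then A4 and A5 are vacuous and $R=\|\nabla U\|$. Results (i) and (ii), with Markov's inequality for (i), give all the terms of $N_0$ except the one containing $\rho$.

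For that term, let $\phi$ be $M$-smooth with gap at most $\rho\Delta/G$ at the origin. Consider

$$\min_{s\in\mathbb R^{n-1},\,y\in\mathbb R}\ Gy\qquad\text{s.t.}\quad\phi(s)-\phi(0)-\rho y\le0,$$

started at the origin. Assumptions A1–A5 hold for every $\chi$, and $R=\|(\lambda\nabla\phi(s),\,G-\lambda\rho)\|$.

With probability at least $1/2$, the output of a valid algorithm has $R\le2\sqrt\epsilon\le G/2$. In that case $\lambda\ge G/(2\rho)$, and so $\|\nabla\phi(s)\|\le4\rho\sqrt\epsilon/G$. Result (i) now gives $\Omega(\Delta GM/(\rho\epsilon))$ calls. ∎

## References

[1] B. M. Idrees, L. Arora, and K. Rajawat, "Constrained stochastic recursive momentum successive convex approximation," arXiv:2404.11790.

[2] G. Scutari, F. Facchinei, and L. Lampariello, "Parallel and distributed methods for constrained nonconvex optimization, Part I: Theory," *IEEE Trans. Signal Process.*, 2017.

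[3] A. Auslender, R. Shefi, and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM J. Optim.*, 2010.

[4] D. Boob, Q. Deng, and G. Lan, "Level constrained first order methods for function constrained optimization," *Math. Program.*, vol. 209; arXiv:2205.08011.

[5] D. Davis, D. Drusvyatskiy, and Z. Shi, "Stochastic optimization over proximally smooth sets," arXiv:2002.06309.

[6] X. Jiang, C. He, J. Li, M. Hong, and S. Zhang, "LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates," arXiv:2612.12556.

[7] Q. Shi, X. Wang, and H. Wang, "A momentum-based linearized augmented Lagrangian method for nonconvex constrained stochastic optimization," *Math. Oper. Res.*

[8] Z. Lu, S. Mei, and Y. Xiao, "Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees," arXiv:2409.09906.

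[9] Q. Shi and X. Wang, "Adaptive directional decomposition methods for nonconvex constrained optimization," arXiv:2511.03210.

[10] Y. Xu, R. Jin, and T. Yang, "Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems," *NeurIPS*, 2019.

[11] I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, "Log barriers for safe black-box optimization with application to safe reinforcement learning," arXiv:2207.10415.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023; arXiv:1912.02365.

[14] Q. Shi and X. Wang, "Lower bounds for feasibility and stationarity in first-order nonconvex constrained optimization," Optimization Online, June 2026.

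[15] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[16] Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, "A hybrid stochastic optimization framework for composite nonconvex optimization," *Math. Program.*, 2022.

[17] S. M. Robinson, "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems," *SIAM J. Numer. Anal.*, 1976.

[18] J. Bolte, A. Hochart, and E. Pauwels, "Qualification conditions in semi-algebraic programming," arXiv:1705.08219.

[19] S. M. Robinson, "Extension of Newton's method to nonlinear functions with values in a cone," *Numer. Math.*, 1972.

[20] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions," *Ann. Probab.*, 1998.
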